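\documentclass{llncs}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}\newcommand{\G}{\mathcal G}\newcommand{\U}{\mathcal U}
\newcommand{\Hc}{\mathcal H}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Convex functions of the tensor spectrum\\ beyond the von Neumann--Lewis class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A convex function of a matrix that depends only on the singular values is a convex, nondecreasing function of them. We show that this fails for tensors of order $D\ge3$, and that the failure can be used for recovery. Nondecreasing penalties need more than $n^D-Dn$ Gaussian measurements to recover a tensor whose singular values are distinct and nonzero in each mode. We construct a norm, depending only on the spectrum, that recovers a family of such tensors from $(\frac{D-1}{2D-3}+\eps)n^D$ measurements. The constant is optimal for this family, and for $D\ge4$ no such tensor allows a constant below $1/2$. We also show that the conjugate formula of Chr\'etien and Wei does not extend to all tensors, even approximately, unless the norm is equivalent to the Frobenius norm uniformly in $n$.
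\end{abstract}

\section{Introduction}
\subsection{Background}
By theorems of von Neumann \cite{vN} and Lewis \cite{Lewis}, the convex functions of a matrix that depend only on its singular values are exactly the functions $f\circ\sigma$ with $f$ convex and invariant under signed permutations. Their conjugates are given by $(f\circ\sigma)^*=f^*\circ\sigma$. Chr\'etien and Wei \cite{CW,CW2} began to carry this theory over to tensors, with $\sigma$ collecting the singular values of all mode-$d$ matricizations. They obtained the conjugate formula at orthogonally decomposable (ODEC) tensors, for $f$ symmetric in the modes, and applied it to recovery from Gaussian measurements.

The known limits of such recovery methods \cite{Oymak,Mu,KSJ} concern sums, maxima and other nondecreasing combinations of norms of the matricizations. We know of no earlier study of whether other convex functions of the spectrum exist, or of what they can do. We obtain the following answers.
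\begin{itemize}
\item There is an explicit tensor norm which depends only on the spectrum, but is neither a convex nor a nondecreasing function of it (Theorem~\ref{th:example}).
\item Norms of this kind recover tensors that all nondecreasing penalties miss. We find the optimal number of measurements for a family of such tensors, and a general lower bound which matches it as $D\to\infty$. This is our main result (Theorem~\ref{th:main}).
\item Enlarging the class does not help with duality. A norm which depends only on the spectrum and is symmetric in the modes is determined up to constants by its values on ODEC tensors (Theorem~\ref{th:odec}). Its dual norm varies essentially as much on tensors with one spectrum as on a whole sphere (Theorem~\ref{th:dual}).
\end{itemize}

The constructions start from two known inequalities between the spectra of different modes. The first is the polygon inequality for linear entropies \cite{YYL}, for which Seigal \cite{Seigal} gave a sum-of-squares proof when $n=2$. We treat it by the standard two-copy method \cite{MKB}. The second concerns the largest singular values. It is due to Higuchi, Sudbery and Szulc \cite{HSS} for $n=2$ and to Domanov, Stegeman and De Lathauwer \cite{DSD} in general. The latter paper also describes the case of equality for $D=3$, and its link with eigenvalues of sums of symmetric matrices. Our observation is that the square root of the slack in these inequalities can be built into a norm.

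\subsection{Notations}
Throughout, $D\ge3$, $n\ge2$, $N=n^D$, and $\T=\R^{n\times\cdots\times n}$ is the space of $D$-mode cubic tensors. All Euclidean norms, including the Frobenius norm, are written $\|\cdot\|$. The dual of a norm $F$ is $F^\circ$. Primes denote derivatives, and $e_1,\dots,e_n$ is the canonical basis.

Let $\X_{(d)}$ be the mode-$d$ matricization of $\X$, let $\sigma^{(d)}(\X)\in\R^n$ list its singular values in nonincreasing order, and put $\rho_d(\X)=\X_{(d)}\X_{(d)}^T$. As in \cite{CW}, the spectrum is $\sigma=D^{-1/2}(\sigma^{(1)},\dots,\sigma^{(D)})$. The ODEC tensors are the images of the diagonal tensors $\diag(\alpha)$ under orthogonal changes of basis in the modes.

\section{Basics on spectral functions}
\begin{definition}
A function $F:\T\to\R$ is \emph{spectral} if $F(\X)$ depends only on $\sigma(\X)$. It is \emph{monotone} if $F(\Y)\le F(\X)$ whenever $\sigma(\Y)\le\sigma(\X)$ entrywise. It is \emph{symmetric} if it is invariant under permutations of the modes.
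\end{definition}
If $f$ is convex and invariant under sign changes, then $f\circ\sigma$ is monotone. This covers the nuclear norm $\|\X\|_*=\frac1D\sum_d\|\sigma^{(d)}(\X)\|_1$ of \cite{CW} and the Schatten norms of \cite{CW2}. For a general convex spectral function we have the following weaker property.

\begin{lemma}\label{le:box}
Let $F$ be convex and spectral. If $\Y$ is obtained from $\X$ by setting to zero all entries outside a box $I_1\times\cdots\times I_D$, then $F(\Y)\le F(\X)$.
\end{lemma}
\begin{proof}
Deleting some mode-$d$ slices gives the midpoint of $\X$ and the tensor in which these slices have their signs changed. These two tensors have the same spectrum. Apply this to each mode in turn.\qed
\end{proof}

\section{Norms depending on the spectrum}
\subsection{A spectral norm which is not monotone}
Put $c_d(\X)=\|\X\|^4-\|\sigma^{(d)}(\X)\|_4^4$ and $p_d=\sum_{k\ne d}c_k-c_d$.

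\begin{theorem}\label{th:example}
The formula
\[
F(\X)=\Big(D^2\|\X\|^2+\sum_{d=1}^D\sqrt{p_d(\X)}\Big)^{1/2}
\]
defines a symmetric spectral norm. It is not monotone, and it is not of the form $f\circ\sigma$ for any convex $f:\R^{Dn}\to\R$.
\end{theorem}
\begin{proof}
Let $S_k$ act on $\T\otimes\T$ by exchanging the $k$th modes of the two copies. Then $\langle\X\otimes\X,S_k(\X\otimes\X)\rangle=\operatorname{tr}\rho_k(\X)^2$, so
\[
p_d(\X)=\langle\X\otimes\X,M_d(\X\otimes\X)\rangle,\qquad M_d=\sum_{k\ne d}(I-S_k)-(I-S_d).
\]
The $S_k$ are commuting symmetric involutions, and $\X\otimes\X$ lies in the subspace $\mathbb S$ on which $S_1\cdots S_D=I$. On a joint eigenspace in $\mathbb S$, the equality $S_d=-I$ forces $S_k=-I$ for some $k\neq d$. Hence $M_d$ is positive semidefinite on $\mathbb S$, and
\[
\sqrt{p_d(\X)}=\max_{W\in\mathbb S,\ \|W\|\le1}\langle M_d^{1/2}W,\X\otimes\X\rangle .
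\]
Each function under the maximum is a quadratic form in $\X$, of absolute value at most $\sqrt{p_d(\X)}\le\sqrt D\|\X\|^2$. Thus $F^2$ is a maximum of positive definite quadratic forms, and $F$ is a norm. It is clearly symmetric and spectral.

Consider the tensor with entries $\sqrt a,\sqrt b,\sqrt x,\sqrt y$ at positions $111,221,122,212$, any further indices being $1$, and zeros elsewhere. Up to zero rows and columns,
\[
\rho_1=\diag(a+x,b+y),\quad\rho_2=\diag(a+y,b+x),\quad\rho_3=\diag(a+b,x+y).
\]
Therefore $p_1=4(ax+by)$, $p_2=4(ay+bx)$, $p_3=4(ab+xy)$, and $p_d=p_1+p_2+p_3$ for $d>3$. Let $\X_t$ and $\Y_t$ correspond to $(a,b,x,y)=(4+t,1+t,2t,0)$ and $(4,1,t,t)$. As $t\downarrow0$,
\[
0\le\sigma(\X_t)-\sigma(\Y_t)=O(t),\qquad F(\Y_t)^2-F(\X_t)^2=(\sqrt{80}-\sqrt{72})\sqrt t+O(t).
\]
So $F$ is not monotone. Nor is it a locally Lipschitz function of $\sigma$, as it would be if $f$ were convex.\qed
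\end{proof}

\subsection{Reduction to ODEC tensors}
If $F$ is a spectral norm, then $g(\alpha)=F(\diag(\alpha))$ is a norm on $\R^n$ which is invariant under signed permutations. By von Neumann's theorem, $F_g(\X)=\max_dg(\sigma^{(d)}(\X))$ is a monotone spectral norm.

\begin{theorem}\label{th:odec}
Every symmetric spectral norm satisfies $C_D^{-1}F_g\le F\le C_DF_g$, where $C_D=D(2D)^D$.
\end{theorem}
\begin{proof}
Suppose first that $\Z$ is supported on a box with sides at most $k=\lfloor n/D\rfloor$. After permuting indices, we may regard $\Z$ as a $k\times\cdots\times k$ tensor. Let $\widehat\Z\in\T$ be block diagonal, its blocks being the $D$ tensors obtained from $\Z$ by cyclic shifts of the modes. In every mode, the singular values of $\widehat\Z$ form the same vector $\beta(\Z)$, obtained by merging $\sigma^{(1)}(\Z),\dots,\sigma^{(D)}(\Z)$. Hence $F(\widehat\Z)=g(\beta(\Z))$. Lemma~\ref{le:box} and the triangle inequality give
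\[
F(\Z)\le F(\widehat\Z)\le DF(\Z),\qquad F_g(\Z)\le g(\beta(\Z))\le DF_g(\Z).
\]
So $F(\Z)$ and $F_g(\Z)$ differ by a factor of at most $D$.

If $n\ge D$, split the index set into at most $(2D)^D$ such boxes. If $n<D$, split it into single entries, on which $F=F_g$. By Lemma~\ref{le:box}, each of $F(\X)$ and $F_g(\X)$ lies between its largest value on a piece of $\X$ and $(2D)^D$ times that value.\qed
\end{proof}

\subsection{The conjugate formula outside ODEC tensors}
Let $\Delta(F)$ be the ratio of the maximum to the minimum of a norm $F$ on the Euclidean unit sphere. We have $\Delta(F^\circ)=\Delta(F)$. Tensors with the same spectrum have the same Frobenius norm, so their dual norms differ by a factor of at most $\Delta(F)$. This trivial bound is always of the right order.

\begin{theorem}\label{th:dual}
There is $c>0$, depending only on $D$, with the following property. For every symmetric spectral norm $F$ there are an ODEC tensor $\X\ne0$ and a tensor $\Y$ such that
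\[
\sigma(\Y)=\sigma(\X)\quad\text{and}\quad F^\circ(\X)\ge c\,\Delta(F)\,F^\circ(\Y).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{th:odec}, $\Delta(F)\le C_D^2\Delta(g)=C_D^2\Delta(g^\circ)$. If $n<2D$, then $\Delta(g)\le n<2D$ and we take $\Y=\X$. Otherwise let $k=\lfloor n/(2D)\rfloor$. Let $s$ and $t$ respectively maximize and minimize $g^\circ$ among nonnegative unit vectors supported on the first $k$ coordinates. Splitting a vector of $\R^n$ into at most $4D$ pieces of length at most $k$ shows that $\Delta(g^\circ)\le4D\,g^\circ(s)/g^\circ(t)$.

The probability vectors $(s_i^2)$ and $(t_j^2)$ have a coupling with fewer than $2k$ atoms, namely any vertex of their transportation polytope. Denote its atoms by $(i_l,j_l)$ and their masses by $m_l$, and put
\[
\Z=\sum_l\sqrt{m_l}\;e_{i_l}\otimes e_{j_l}\otimes e_l\otimes e_1^{\otimes(D-3)}.
\]
Up to ordering, $\sigma^{(1)}(\Z)=s$ and $\sigma^{(2)}(\Z)=t$. Von Neumann's trace inequality in mode $2$ and Theorem~\ref{th:odec} give $F^\circ(\Z)\le C_Dg^\circ(t)$. Since $2k\le n/D$, we can take $\Y=\widehat\Z$ and $\X=\diag(\beta(\Z))$. The norm $F^\circ$ is invariant under permutations of indices and of modes, so $F^\circ(\Y)\le DC_Dg^\circ(t)$. Testing against diagonal tensors gives $F^\circ(\X)\ge g^\circ(\beta(\Z))\ge g^\circ(s)$.\qed
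\end{proof}

The conjugate of a norm is the indicator function of its dual ball, whereas $f^*\circ\sigma$ depends only on the spectrum. So the conjugate formula can hold on all of $\T$, even up to a dilation independent of $n$, only if $\Delta(F)$ stays bounded. For the nuclear norm, whose dual is described in \cite{TS}, $\Delta=\sqrt n$.

\section{Application to recovery from Gaussian measurements}
Let $\Phi:\T\to\R^m$ have independent standard Gaussian entries, and let $y=\Phi(\X^\#)+\xi$ with $\|\xi\|\le\eta$. We consider the program
\begin{equation}\label{eq:prog}
\min_\X F(\X)\quad\text{subject to }\|\Phi(\X)-y\|\le\eta .
\end{equation}
For convex $F$, let $\mathcal C(F,\X)$ be the closure of the descent cone $\{\Hc:F(\X+t\Hc)\le F(\X)\text{ for some }t>0\}$. Its statistical dimension is $\delta(F,\X)=\mathbb E\|\Pi\G\|^2$, where $\Pi$ is the projection onto $\mathcal C(F,\X)$ and $\G$ is a standard Gaussian tensor. Recall that $\|\Pi\G\|$ is the maximum of $\langle\G,\Hc\rangle$ over $\Hc\in\mathcal C(F,\X)$ with $\|\Hc\|\le1$.

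The number $\delta=\delta(F,\X^\#)$ is the recovery threshold \cite[Theorem II]{ALMT}. Precisely, let $\eta=0$ and $0<p<1$. Then $\X^\#$ is the unique solution of \eqref{eq:prog} with probability at least $1-p$ if $m\ge\delta+\sqrt{8N\log(4/p)}$, and with probability at most $p$ if $m\le\delta-\sqrt{8N\log(4/p)}$.

\subsection{Statement of the result}
Call $\X$ \emph{simple} if each $\sigma^{(d)}(\X)$ has $n$ distinct nonzero entries. Let $\lambda(\X)$ list the squares of the entries of $\sigma^{(1)}(\X),\dots,\sigma^{(D)}(\X)$. It lies in the space $\Lambda$ of $D$-tuples of vectors of $\R^n$ with equal sums, which has dimension $D(n-1)+1$. The map $\lambda$ is smooth near a simple tensor.

\begin{proposition}\label{pr:mono}
Let $\X^\#$ be simple, $\eta=0$ and $m\le N-Dn$. Almost surely, there is no monotone $F$, convex or not, for which $\X^\#$ is the unique solution of \eqref{eq:prog}.
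\end{proposition}
\begin{proof}
The map $L=\lambda'(\X^\#)$ has rank at most $Dn$, so $\ker\Phi+\ker L=\T$ almost surely. Then some $\Hc\in\ker\Phi$ satisfies $L\Hc=-L\X^\#=-2\lambda(\X^\#)$. All singular values decrease along $\X^\#+t\Hc$ for small $t>0$.\qed
\end{proof}

For $S\subset\{1,\dots,D\}$, let $\T_S$ be the span of the basis tensors whose $d$th index differs from $1$ exactly when $d\in S$. We write $\Hc_S$ for the component of $\Hc$ in $\T_S$, and use the subscript $*$ for $S=\{1,\dots,D\}$. Let $\E=e_1^{\otimes D}$ and
\[
\mathbb L=\T_\emptyset\oplus\T_{\{1,2\}}\oplus\cdots\oplus\T_{\{1,D\}}.
\]
An element of $\mathbb L$ is given by a scalar $x$ and matrices $A_2,\dots,A_D$ of size $(n-1)\times(n-1)$, with rows indexed by the first mode. With $B_d=A_dA_d^T$, it satisfies
\begin{equation}\label{eq:star}
\rho_1=x^2\oplus\sum_{k\ge2}B_k,\qquad \rho_d=\Big(x^2+\sum_{k\ge2,\,k\ne d}\operatorname{tr}B_k\Big)\oplus A_d^TA_d\quad(d\ge2).
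\end{equation}

\begin{definition}
A \emph{star tensor} is a tensor $\X\in\mathbb L$ with $x=1$ and $\|\X-\E\|<1$. It is \emph{generic} if it is simple and $B_2,\dots,B_D$ have no nontrivial common invariant subspace.
\end{definition}
A star tensor is thus a rank-one term plus pairwise interactions between the first mode and the others. Almost every star tensor is generic, and so falls under Proposition~\ref{pr:mono}.

\begin{theorem}\label{th:main}
Let $\gamma_D=\frac{D-1}{2D-3}$. For every $\eps>0$ there are $r>0$ and $n_0$, depending only on $\eps$ and $D$, such that the following statements hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] There is a spectral norm $F$ such that $\delta(F,\X)\le(\gamma_D+\eps)N$ for all star tensors $\X$ with $\|\X-\E\|\le r$.
\item[(b)] If $\X$ is a generic star tensor with $\|\X-\E\|\le r$, then $\delta(F,\X)\ge(\gamma_D-\eps)N$ for every convex spectral $F$.
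\item[(c)] If $D\ge4$, then $\delta(F,\X)\ge(\frac12-\eps)N$ for every simple $\X$ and every convex spectral $F$.
\end{enumerate}
\end{theorem}
Since the norm in (a) is spectral, it also recovers multiples of these tensors written in unknown orthonormal bases. It singles out the first mode, so it is not symmetric. In (b) and (c) the penalty may be tailored to $\X$. We do not know whether (c) holds for $D=3$.

\subsection{Construction of the norm}
Put
\[
t_d(\X)=\|\X\|^2-\sigma^{(d)}_1(\X)^2,\qquad\tau=\Big(\sum_{d\ge2}t_d\Big)^{1/2},\qquad Q=\tau^2-t_1 .
\]
The inequality of \cite{HSS,DSD} reads $Q\ge0$. By \eqref{eq:star}, star tensors satisfy $Q(\X)=0$ and $\tau(\X)=\|\X-\E\|$. The function $\sqrt Q$ has a kink at these tensors, and we shall make it part of a norm.

\begin{lemma}\label{le:R}
On a ball around $\E$ there is a smooth map $R$ into a Euclidean space, homogeneous of degree $2$, such that $\|R(\X)\|^2=\|\X\|^2Q(\X)$. The radius of the ball, and bounds there for the derivatives of $R$ and $\tau^2$ of order at most $3$, can be chosen to depend only on $D$. Moreover,
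\begin{equation}\label{eq:hess}
\tfrac12(\tau^2)''(\E)[\Hc,\Hc]=\sum_{|S|\ge2}|S\setminus\{1\}|\,\|\Hc_S\|^2,\qquad
\|R'(\E)\Hc\|^2=\sum_{|S|\ge2}\big(|S|-2\cdot\mathbf 1_{1\in S}\big)\|\Hc_S\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u_d$ be the top unit eigenvector of $\rho_d(\X)$, with positive first coordinate. Let $P_d=u_du_d^T$ act on mode $d$, and put $K=\sum_{d\ge2}(I-P_d)$. This operator has eigenvalues in $\{0,\dots,D-1\}$, and
\begin{equation}\label{eq:K}
\tau^2=\langle\X,K\X\rangle,\qquad K=(K-I)_++I-P_2\cdots P_D .
\end{equation}
Let $\Gamma=\X_{(1)}^T\X_{(1)}$, let $\ell$ be its top eigenvalue, and let $z=u_2\otimes\cdots\otimes u_D$. Since $\|P_2\cdots P_D\X\|^2=z^T\Gamma z$, we obtain $Q=\langle\X,(K-I)_+\X\rangle+z^T(\ell I-\Gamma)z$. We therefore set
\[
R(\X)=\|\X\|\,\Big((K-I)_+^{1/2}\X,\ (\ell I-\Gamma)^{1/2}z\Big).
\]

To bound the derivatives, let $\X$ be complex and within a small absolute distance of $\E$. Keep transposes in the definitions, and read $\|\X\|$ as the principal square root of the sum of the squared entries. The matrices $\rho_d$ and $\Gamma$ are close in operator norm to rank-one orthogonal projections. Hence the formulas
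\[
P_d=\frac1{2\pi i}\oint_{|\zeta-1|=\frac14}(\zeta I-\rho_d)^{-1}d\zeta,\qquad
(\ell I-\Gamma)^{1/2}=\frac1{2\pi i}\oint_{|\zeta|=\frac14}(\ell-\zeta)^{1/2}(\zeta I-\Gamma)^{-1}d\zeta,
\]
together with $u_d=P_de_1/(e_1^TP_de_1)^{1/2}$ and $\ell=u_1^T\rho_1u_1$, give holomorphic extensions bounded independently of $n$. Also, $(K-I)_+^{1/2}$ is a polynomial in $K$ with coefficients depending only on $D$. Cauchy's estimates now give the bounds on a ball of half the radius.

Finally, $t_d(\X)$ is the squared distance from $\X_{(d)}$ to the matrices of rank one. The normal space to these matrices at $\E_{(d)}$ is the sum of the $\T_S$ with $d\in S$ and $|S|\ge2$. Thus $t_d(\E+\Hc)=\sum_{S\ni d,\,|S|\ge2}\|\Hc_S\|^2+O(\|\Hc\|^3)$, which gives \eqref{eq:hess}.\qed
\end{proof}

\begin{lemma}\label{le:local}
Let $0<\kappa<(D-1)^{-1/2}$. There are $M,\tau_1>0$, depending only on $\kappa$ and $D$, such that
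\[
\psi(\X)=\|\X\|^2+2\kappa\|\X\|\sqrt{Q(\X)}+M\tau(\X)^2
\]
is convex in a neighbourhood of each $\X$ with $\tau(\X)<\tau_1\|\X\|$.
\end{lemma}
\begin{proof}
Let $\T_0=\bigoplus_{|S|\le1}\T_S$, on which $R'(\E)$ vanishes. For $b_1,\dots,b_D\perp e_1$, expand
\[
(e_1+sb_1)\otimes\cdots\otimes(e_1+sb_D)=\E+s\U_1+s^2\U_2+O(s^3).
\]
The map $R$ vanishes on rank-one tensors, so $\frac12R''(\E)[\U_1,\U_1]=-R'(\E)\U_2$. By \eqref{eq:hess}, the squared norm of this vector is
\[
2\sum_{2\le d<k}\|b_d\|^2\|b_k\|^2\le\frac{D-2}{D-1}\|\U_1\|^4 .
\]
Every $\Hc\in\T_0$ has the form $h\E+\U_1$. Homogeneity gives $R''(\E)[\E,\cdot]=R'(\E)$, so $R''(\E)[\Hc,\Hc]=R''(\E)[\U_1,\U_1]$. Hence, for $\|W\|\le1$, half the Hessian of $\|\X\|^2+2\kappa\langle W,R(\X)\rangle$ at $\E$ is bounded below on $\T_0$ by
\[
\Big(1-2\kappa\sqrt{\tfrac{D-2}{D-1}}\Big)\|\Hc\|^2 .
\]
The coefficient is positive because $2\sqrt{D-2}\le D-1$.

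On all of $\T$ this Hessian is bounded in terms of $D$, while half the Hessian of $\tau^2$ at $\E$ is at least $\operatorname{dist}(\Hc,\T_0)^2$. For large $M$, the functions $\|\X\|^2+2\kappa\langle W,R(\X)\rangle+M\tau(\X)^2$ therefore have positive definite Hessians at $\E$, uniformly in $W$ and $n$. By the bound on third derivatives, they are all convex on a ball around $\E$ whose radius depends only on $\kappa$ and $D$. So is their supremum over $W$, which is $\psi$.

For a general $\X$, \eqref{eq:K} shows that the tensor $P_2\cdots P_D\X$, of rank at most one, is within distance $\tau(\X)$ of $\X$. If $\tau(\X)/\|\X\|$ is small, a scaling and orthogonal changes of basis thus move $\X$ into the interior of this ball. Since $\psi$ is spectral and homogeneous, the lemma follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(a)]
We glue $\psi$ to a globally convex function. The formula $h(s)=\max_i\big(|s_i|+(\sum_{j\ne i}s_j^2)^{1/2}\big)$ defines a norm on $\R^n$ which is invariant under signed permutations. Hence
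\[
\varphi_0(\X)=\max_{d\ge2}h(\sigma^{(d)}(\X))^2
\]
is convex. Let $\varphi_1(\X)=\psi(\X)+\theta\|\X\|^2$ with $\theta>0$. If $\|\X\|=1$ and $\tau\le\frac12$, then $h(\sigma^{(d)})^2=1+2\sqrt{t_d(1-t_d)}$. Using $\max_{d\ge2}t_d\ge\tau^2/(D-1)$ and $Q\le\tau^2$, we get
\[
1+2\tau\sqrt{\tfrac{1-\tau^2}{D-1}}\le\varphi_0\le1+2\tau,\qquad1+\theta\le\varphi_1\le1+\theta+2\kappa\tau+M\tau^2 .
\]
As $\kappa<(D-1)^{-1/2}$, we can fix $0<\tau_0<\min(\tau_1,\frac12)$ such that, for all sufficiently small $\theta<\tau_0$, we have $\varphi_1<\varphi_0$ whenever $\tau=\tau_0\|\X\|\ne0$. Define
\[
F(\X)^2=\begin{cases}\max(\varphi_0(\X),\varphi_1(\X))&\text{if }\tau(\X)\le\tau_0\|\X\|,\\ \varphi_0(\X)&\text{otherwise.}\end{cases}
\]
Near each nonzero point of the interface, $F^2=\varphi_0$. So $F^2$ is continuous and locally convex away from $0$. It is therefore convex on segments avoiding $0$ and, by continuity, on all segments. It is also even, homogeneous of degree $2$ and positive away from $0$. Hence $F$ is a spectral norm. Moreover, $F^2=\varphi_1$ where $\tau<\theta\|\X\|/2$.

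Let $\X$ be a star tensor with $\|\X-\E\|\le r$, where $r<\theta/2$ is small. Since $R(\X)=0$, the directional derivative of $F^2$ at $\X$ along $\Hc$ is
\[
2(1+\theta)\langle\X,\Hc\rangle+2\kappa\|R'(\X)\Hc\|+M(\tau^2)'(\X)\Hc .
\]
It is nonpositive on $\mathcal C(F,\X)$. By Lemma~\ref{le:R}, replacing $\X$ by $\E$ in this expression changes it by at most $Cr\|\Hc\|$, where $C$ depends only on $M$ and $D$. Now use \eqref{eq:hess} and $(\tau^2)'(\E)=0$. Every unit $\Hc\in\mathcal C(F,\X)$ satisfies
\[
\kappa\sqrt{D-2}\,\|\Hc_*\|\le(1+\theta)\|\Hc_\emptyset\|+Cr\le(1+\theta)\sqrt{1-\|\Hc_*\|^2}+Cr .
\]
For $\kappa=(D-1)^{-1/2}$ and $\theta=Cr=0$, this would read $\|\Hc_*\|^2\le\gamma_D$. Choosing first $\kappa$, then $\theta$, then $r$, we thus ensure $\|\Hc_*\|^2\le\gamma_D+\eps/2$. It follows that
\[
\|\Pi\G\|\le\sqrt{\gamma_D+\eps/2}\,\|\G_*\|+\|\G-\G_*\| .
\]
The codimension of $\T_*$ is at most $DN/n$, so $\sqrt{\delta(F,\X)/N}\le\sqrt{\gamma_D+\eps/2}+\sqrt{D/n}$. This proves (a).\qed
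\end{proof}

\subsection{Lower bounds}
Let $\X$ be simple and let $F$ be convex and spectral. Put $L=\lambda'(\X)$, let $\pi$ be the orthogonal projection of $\Lambda$ onto $(\operatorname{im}L)^\perp$, and let $q(\Hc)=\frac12\pi\lambda''(\X)[\Hc,\Hc]$. The next lemma trades a descent direction for another one with the same effect on the spectrum. Its proof is the usual second-order regularity argument, as in \cite{Avakov}.

\begin{lemma}\label{le:swap}
Suppose that $F(\X+\Hc)\le F(\X)$, $L\widetilde\Hc=L\Hc$ and $q(\widetilde\Hc)=q(\Hc)$. If $q'(\widetilde\Hc)$ maps $\ker L$ onto $(\operatorname{im}L)^\perp$, then $\widetilde\Hc\in\mathcal C(F,\X)$.
\end{lemma}
\begin{proof}
The map
\[
\Psi(t,\U)=\big(t^{-1}(I-\pi)+t^{-2}\pi\big)\big(\lambda(\X+t\U)-\lambda(\X+t\Hc)\big)
\]
extends smoothly to $t=0$, with $\Psi(0,\U)=L(\U-\Hc)+q(\U)-q(\Hc)$. It vanishes at $(0,\widetilde\Hc)$, where its derivative in $\U$ is onto $\Lambda$. The implicit function theorem gives $\U_t\to\widetilde\Hc$ with $\Psi(t,\U_t)=0$. For small $t>0$ we then have $F(\X+t\U_t)=F(\X+t\Hc)\le F(\X)$.\qed
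\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
We first show that $\operatorname{im}L$ is a hyperplane in $\Lambda$. The function $Q$ is a nonzero linear form in $\lambda$. This form vanishes on $\operatorname{im}L$, because $Q$ is minimal at $\X$. Conversely, by \eqref{eq:star}, the coordinates of $\lambda$ on $\mathbb L$ include $x^2$ and the $D(n-1)$ eigenvalues of $B_2,\dots,B_D$ and $B=\sum_dB_d$. The $A_d$ are invertible, so the $B_d$ admit arbitrary symmetric variations $\dot B_d$. A linear relation between the differentials of these eigenvalues reads
\[
\sum_{d\ge2}\langle W_d+W,\dot B_d\rangle=0\quad\text{for all }\dot B_2,\dots,\dot B_D,
\]
where $W_d$ and $W$ are diagonal in the eigenbases of $B_d$ and $B$ respectively. Then $W=-W_d$ commutes with every $B_d$, and is scalar by genericity. So there is only one relation, and $L$ has rank at least $D(n-1)=\dim\Lambda-1$. Consequently $(\operatorname{im}L)^\perp$ is a line, and $q(\Hc)$ is a fixed nonzero multiple of $Q''(\X)[\Hc,\Hc]$, hence of $\|R'(\X)\Hc\|^2$.

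The gradient of an eigenvalue of $\rho_d$ with unit eigenvector $u$ is $2\X\times_duu^T$. By \eqref{eq:star}, either $u=\pm e_1$ or $u\perp e_1$, so this gradient lies in $\mathbb L$. Thus $\mathbb L^\perp\subset\ker L$.

Let $\Y=e_1\otimes e_2\otimes\cdots\otimes e_2\in\mathbb L^\perp$. Lemma~\ref{le:box} gives $F(\Y)=F(\E)\le F(\X)$. For a unit tensor $\Z\in\T_*\subset\mathbb L^\perp$, put
\[
b=\frac{\|R'(\X)\Y\|}{\|R'(\X)\Z\|}=\sqrt{\frac{D-1}{D-2}}+O(r).
\]
The estimate follows from Lemma~\ref{le:R} and is uniform in $n$ and $\Z$. Take $\Hc=\Y-\X$ and $\widetilde\Hc=b\Z-\X$. Since $R'(\X)\X=2R(\X)=0$, these tensors have the same images under $L$ and $q$, and $q'(\widetilde\Hc)\Z=2b\,q(\Z)\ne0$. By Lemma~\ref{le:swap}, $b\Z-\X\in\mathcal C(F,\X)$. The choice $\Z=\G_*/\|\G_*\|$ gives
\[
\|\Pi\G\|\ge\frac{b\|\G_*\|-\langle\G,\X\rangle}{\sqrt{b^2+\|\X\|^2}}\ge\big(\sqrt{\gamma_D}-O(r)\big)\|\G_*\|-|\langle\G,\X\rangle| .
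\]
Since $\mathbb E\|\G_*\|=(1-o(1))\sqrt N$ and $\mathbb E|\langle\G,\X\rangle|\le2$, part (b) follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(c)]
We may assume that $\|\X\|=1$ and that each $\rho_d(\X)$ is diagonal with decreasing entries. Put
\[
\dot\rho_d(\Hc)=\X_{(d)}\Hc_{(d)}^T+\Hc_{(d)}\X_{(d)}^T,\qquad\mathbb V=\bigcap_d\ker\dot\rho_d .
\]
Let $P$ be the orthogonal projection onto $\mathbb V^\perp$, which has rank at most $Dn^2$. Let $\mu(\Hc)\in\Lambda$ list the diagonals of the $\rho_d(\Hc)$, that is, the squared norms of the slices of $\Hc$.

We have $\rho_d(\X+t\Hc)=\rho_d(\X)+t\dot\rho_d(\Hc)+t^2\rho_d(\Hc)$. By the perturbation formulas for simple eigenvalues, both $L\Hc$ and $\frac12\lambda''(\X)[\Hc,\Hc]-\mu(\Hc)$ depend only on the matrices $\dot\rho_d(\Hc)$. Hence $\mathbb V\subset\ker L$, and for all $\Y\in\T$ and $\U\in\mathbb V$,
\begin{equation}\label{eq:q}
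q(\Y-\X+\U)-q(\Y-\X)=\pi\big(\mu(\Y+\U)-\mu(\Y)\big).
\end{equation}

By the Schur--Horn theorem, orthogonal changes of basis turn $\X$ into a tensor $\Y$ all of whose slices have squared norm $1/n$. This property is preserved by independent uniform signed permutations in the $D$ modes, which produce a random tensor with covariance $I/N$. We can therefore choose $\Y$ with $\|P\Y\|^2\le Dn^2/N$. As $F(\Y)=F(\X)$, Lemma~\ref{le:swap} and \eqref{eq:q} show that $\widetilde\Y-\X\in\mathcal C(F,\X)$ whenever
\begin{equation}\label{eq:goal}
\widetilde\Y\in\Y+\mathbb V,\qquad\mu(\widetilde\Y)=\mu(\Y),\qquad\mu'(\widetilde\Y)\mathbb V=\Lambda .
\end{equation}

We shall find such a $\widetilde\Y$ close to $\Z=\G/\sqrt N$. For $a\in(\R^n)^D$, let $a\cdot\Z$ have entries $(\sum_da^{(d)}_{i_d})\Z_{i_1\dots i_D}$. The adjoint of $\mu'(\Z):\mathbb V\to\Lambda$ is $a\mapsto2(I-P)(a\cdot\Z)$. Independence of the entries of $\Z$ gives the following estimates.
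\begin{itemize}
\item For $a\in\Lambda$, $\mathbb E\|a\cdot\Z\|^2$ lies between $\|a\|^2/n$ and $D\|a\|^2/n$.
\item The matrix of the form $a\mapsto\|a\cdot\Z\|^2$ differs from its mean by a matrix of expected squared Frobenius norm $2D^2/N$.
\item The form $a\mapsto\|P(a\cdot\Z)\|^2$ has expected trace $D\operatorname{tr}(P)/N\le D^2n^2/N$.
\item $\mathbb E\|P\Z\|^2\le Dn^2/N$ and $\mathbb E\|\mu(\Z)-\mu(\Y)\|^2=2D/N$.
\end{itemize}
Now $N\ge n^4$. By Markov's inequality, the following statements hold together with probability at least $1-\eps$, with constants depending only on $\eps$ and $D$. The operator norm of $\mu'(\Z)$ is $O(n^{-1/2})$. Its restriction $\mathbb V\to\Lambda$ is onto, with least singular value at least $(2-o(1))n^{-1/2}$. The tensor $\Z_0=\Z+P(\Y-\Z)\in\Y+\mathbb V$ satisfies
\[
\|\Z_0-\Z\|=O(n^{-1}),\qquad\|\mu(\Z_0)-\mu(\Y)\|=O(n^{-3/2}).
\]
Finally, $\|\Z\|=1+o(1)$ and $\langle\Z,\X\rangle=o(1)$.

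The map $\mu'$ is $2\sqrt D$-Lipschitz. So the least singular value stays above $n^{-1/2}$ on a ball around $\Z$ with radius of order $n^{-1/2}$. Starting at $\Z_0$, lift the segment from $\mu(\Z_0)$ to $\mu(\Y)$ to a path in $\Y+\mathbb V$, using the pseudoinverse of $\mu'|_{\mathbb V}$. The path has length $O(n^{1/2}n^{-3/2})=O(n^{-1})$, so it stays in the ball for large $n$. Its endpoint $\widetilde\Y$ satisfies \eqref{eq:goal} and $\|\widetilde\Y-\Z\|=O(n^{-1})$. Thus
\[
\|\Pi\G\|\ge\sqrt N\,\frac{\langle\Z,\widetilde\Y-\X\rangle}{\|\widetilde\Y-\X\|}=(1-o(1))\sqrt{N/2}.
\]
Therefore $\delta(F,\X)\ge(1-\eps)(\frac12-o(1))N$, uniformly in $\X$ and $F$. This proves (c).\qed
\end{proof}

Take $D=3$, and let $\X^\#$ be a generic star tensor as in Theorem~\ref{th:main}. The conic Gaussian width is at most $\sqrt\delta$, so Tropp's error bound \cite{Tropp}, in the form used in \cite{CW}, applies to the norm of part (a). With probability at least $1-e^{-t^2/2}$, every solution $\hat\X$ of \eqref{eq:prog} satisfies
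\[
\|\hat\X-\X^\#\|\le\frac{2\eta}{\big[\sqrt{m-1}-\sqrt{(2/3+\eps)\,n^3}-t\big]_+}.
\]
No convex spectral penalty has a threshold below $(2/3-\eps)n^3$ for this tensor, and every monotone penalty needs more than $n^3-3n$ measurements.

\end{document}
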